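\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}_\lambda^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\tilt}{\texttt{TILT}}

\title{A one-lemma proof of the \tilt{} oracle inequality\\ under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the oracle inequality of Yamamoto and Wainwright for target-induced loss tilting (\tilt). One lemma, proved by one exponential moment calculation, controls the source design, the response noise and the target design. The main device is to represent each cell of an empirical cover by its point nearest the origin. The argument imports no concentration inequality and gives explicit constants. It also yields the stated discretization remainder for every value of the penalty parameter, including large values that the original argument does not reach.
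\end{abstract}

\section{Introduction}

Under covariate shift, a predictor is learned from labeled source data and judged on a target population with a different input distribution. The classical remedy reweights the loss by a density ratio~\cite{Shi00}. Yamamoto and Wainwright~\cite{YW26} proposed an alternative, called \tilt, in which a sum $f+b$ is fitted to the source labels while $b$ is kept small on unlabeled target inputs. Their main theorem bounds a weighted target error of the fitted $f$ by an approximation term, two entropy terms and a discretization remainder.

Their proof has three stages. A population identity passes from the weighted error to an auxiliary risk. A generalization lemma, which rests on a concentration inequality of Schmidt-Hieber~\cite{SH20}, passes to a noiseless empirical risk. A second lemma, with its own covering argument, accounts for the noise. Each of the two lemmas produces an implicit inequality for a risk, which must then be solved.

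In this paper, we compare the weighted error directly with the objective that the estimator minimizes. The oracle inequality allows a factor $1+s$ in front of that objective. This slack creates a negative drift, which pays for the fluctuations of the design and of the noise in the same calculation.

\paragraph{Contributions}
First, we prove the oracle inequality (Theorem~\ref{thm:main}) from a single lemma and a pointwise inequality. The tools are Jensen's inequality, the bound $\cosh u\le e^{u^2/2}$, and the definition of a sub-Gaussian variable. No result from~\cite{YW26} or~\cite{SH20} is used.

Second, the same argument closes a gap. The remainder stated in~\cite{YW26} decays as $1/\lambda$ in the penalty parameter $\lambda$, but the argument given there leaves an additional target discretization error that does not decay. In our proof that error does not arise.

Finally, the original proof uses a bound on the regression function that is not listed among its hypotheses. Proposition~\ref{prop:unbounded} shows that the theorem with universal constants fails without such a bound, and gives the correct statement in its absence. This supplement is not needed for Theorem~\ref{thm:main}.

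\paragraph{Organization}
Section~\ref{sec:setup} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses the remainder. Appendix~\ref{app:main} contains the entire proof of the theorem, and Appendix~\ref{app:unbounded} proves the supplement.

\subsection{Related work}

The only earlier proof of the theorem that we know is the one in~\cite{YW26}, which adapts the least-squares analysis of~\cite{SH20}. Our argument borrows from two other lines of work.

\paragraph{Shifted and offset processes}
Comparing a population mean with an inflated empirical mean is an idea of Wegkamp~\cite{Weg03} and of Lecu\'e and Mitchell~\cite{LM12}. The closest antecedents of our lemma are the finite-class offset inequality of Liang, Rakhlin and Sridharan~\cite[Lemma~5]{LRS15} and the shifted symmetrization of Zhivotovskiy and Hanneke~\cite[Lemma~5]{ZH16}. Our exponential moment step follows the former, and our split into a drift and a signed term follows the latter. Offset methods are developed for general excess risk bounds in~\cite{DJKLY23}. The analysis in~\cite{LRS15} treats the quadratic and multiplier processes separately and, in the bounded case, applies contraction to each. The recent covering argument in~\cite[Appendix~E]{LSYZ26} also has separate lemmas for design and noise. We keep the two together and need no contraction.

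\paragraph{Margin bounds}
Ghost samples and random swaps go back to Vapnik and Chervonenkis~\cite{VC71}. In margin bounds for classification, an $\ell_\infty$ cover of the double sample is placed between two losses with different thresholds, so that no additive discretization error appears~\cite{Bar98,CMS20}. Our soft threshold is a version of this idea for the squared loss. What we add is the combination of these techniques in one lemma, and the observation that for \tilt{} the threshold can be removed at a cost independent of $\lambda$.

\section{Problem and method formulation}
\label{sec:setup}

Let $P$ and $Q$ be the source and target covariate distributions, with densities $p$ and $q$ relative to a common measure. We observe i.i.d.\ pairs $(x_i,y_i)_{i=1}^n$ with $x_i\sim P$, and i.i.d.\ points $(\tilde x_j)_{j=1}^m$ from $Q$. Write $f^*(x)=\E[y_i\mid x_i=x]$ and $\xi_i=y_i-f^*(x_i)$, and let $\|\cdot\|_P$ and $\|\cdot\|_Q$ denote the two $L^2$ norms.

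Fix $\lambda>0$ and function classes $\F$ and $\B$. The \tilt{} estimate~\cite{YW26} is the first component of any minimizer $(\hat f,\hat b)$ over $\F\times\B$ of
\[
\widehat L(f,b)=\frac1n\sum_{i=1}^n\big(f(x_i)+b(x_i)-y_i\big)^2+\frac{\lambda}{m}\sum_{j=1}^m b(\tilde x_j)^2 .
\]
The auxiliary excess risk and the weighted target error are
\begin{align*}
\bar R(f,b)&=\E\big[\widehat L(f,b)-\widehat L(f^*,0)\big]=\|f+b-f^*\|_P^2+\lambda\|b\|_Q^2,\\
\Err(f)&=\int\frac{pq}{p+\lambda q}\,(f-f^*)^2,
\end{align*}
where the integral is over $\{p+q>0\}$. As usual, estimators and suprema are assumed to be measurable.

\section{Learning-theoretic guarantees}
\label{sec:theory}

We work under the standard regularity (SR) conditions of~\cite{YW26}:
\begin{itemize}
\item every function in $\F$ or $\B$ is bounded in absolute value by $B>0$;
\item the noise is sub-Gaussian given the covariate: $\E[e^{u\xi_i}\mid x_i]\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$.
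\end{itemize}
Expanding the second condition at $u=0$ gives $\E\xi_i^2\le\sigma^2$, and hence $\E|\xi_i|\le\sigma$.

Call a number $N$ a \emph{$\delta$-covering bound} for a class $\Hc$ on the sample $(x_i)_{i=1}^n$ if, almost surely, the set $\{(h(x_i))_{i=1}^n:h\in\Hc\}$ is covered by at most $N$ closed $\ell_\infty$-balls of radius $\delta$. We refer to these balls as cubes. Let $N_n$ be such a bound for $\F+\B$ on the source sample, and $N_m$ one for $\B$ on the target sample. The empirical covering numbers used in~\cite{YW26} qualify, and so do covering numbers in the supremum norm on the whole input space.

\paragraph{Main excess risk bound}
The following is the oracle inequality of~\cite[Section~3]{YW26}, with explicit constants.

\begin{theorem}[Oracle inequality for \tilt]
\label{thm:main}
Suppose that the SR conditions hold and $\|f^*\|_\infty\le B$. For all $\lambda>0$, $s\in(0,1)$ and $\delta>0$,
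\begin{equation}
\label{eq:oracle}
\E\,\Err(\hat f)\le\frac{1+s}{\lambda}\inf_{f\in\F,\,b\in\B}\bar R(f,b)
+\frac{c(B^2+\sigma^2)}{s}\Big(\frac{\log N_n}{\lambda n}+\frac{\log N_m}{m}\Big)
+\frac{c'}{\lambda}(B+\sigma)\delta,
\end{equation}
with $c=72$ and $c'=16$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. We make two comments on the hypotheses.
\begin{itemize}
\item The side conditions $N_n,N_m\ge2$ and $\log N_n\le n$, invoked during the original proof, are not needed.
\item The condition $\|f^*\|_\infty\le B$ is implicit in~\cite{YW26}. Appendix~B.2 of that paper bounds $f+b-f^*$ by $3B$, and its neural network corollary assumes the condition outright.
\end{itemize}

\paragraph{Unrestricted regression functions}
If the SR conditions are read literally, with no bound on $f^*$, then the inequality survives but $c'$ must depend on $s$.

\begin{proposition}[No bound on $f^*$]
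\label{prop:unbounded}
Under the SR conditions alone, the bound~\eqref{eq:oracle} holds with $c=2048$ and $c'=128/s$. In this generality it fails for any $c'\le1/s$, whatever the value of $c$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:unbounded}.

\section{Discussion}
\label{sec:discussion}

The original proof bounds $\lambda\Err(\hat f)$ by $\bar R(\hat f,\hat b)$ and then controls the latter. In~\cite[Appendix~B.2]{YW26}, the source and target discretization errors $78B\delta$ and $26B\delta$ are added to give $104B\delta$. The target term carries the weight $\lambda$, however, so the sum should be $(78+26\lambda)B\delta$. This is harmless for $\lambda\le1$, but it does not give~\eqref{eq:oracle} uniformly in $\lambda$.

A sharper bound on $\bar R(\hat f,\hat b)$ cannot remove this dependence. Take $P=Q$ uniform on $[0,1]$, $y_i=0$ and $\F=\{0\}$. Let $\B$ consist of $0$ and the functions $\delta\mathbf 1_{[0,1]\setminus S}$ with $S$ finite. Then $N_n=N_m=1$ and $\inf\bar R=0$. Taking $S$ to be the set of observed covariates gives a minimizer with $\bar R(\hat f,\hat b)=(1+\lambda)\delta^2$.

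We therefore control a soft-thresholded version of $\bar R$. The threshold is removed only after passing to the weight $\lambda pq/(p+\lambda q)$, whose integral is at most one for every $\lambda$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Notation}
Let $\tau(u)=\max\{|u|-2\delta,0\}$. For a pair $(f,b)\in\F\times\B$, put $h=f+b-f^*$ and
\[
\widehat R(f,b):=\widehat L(f,b)-\widehat L(f^*,0)
=\frac1n\sum_{i=1}^n\big(h(x_i)^2-2\xi_ih(x_i)\big)+\frac\lambda m\sum_{j=1}^m b(\tilde x_j)^2 .
\]

\paragraph{Roadmap}
A pointwise inequality bounds $\lambda\Err(f)$ by thresholded norms of $h$ and $b$. Lemma~\ref{lem:key} compares these norms with the two sums in $\widehat R$, which the estimator minimizes.

\subsection{Main argument}
\label{app:argument}

\begin{lemma}[Thresholded comparison]
\label{lem:key}
Let $(x_i,\xi_i)_{i=1}^n$ be i.i.d., with $x_i\sim P$ and noise as in the SR conditions. Let $\Hc$ be a class bounded in absolute value by $M>0$, with $\delta$-covering bound $N$ on this sample. For $s\in(0,1)$,
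\[
\E\sup_{h\in\Hc}\Big\{\|\tau(h)\|_P^2-\frac{1+s}{n}\sum_{i=1}^n\big(h(x_i)^2-2\xi_ih(x_i)\big)\Big\}
\le\frac{8(M^2+4\sigma^2)\log N}{sn}+8\sigma\delta .
\]
\end{lemma}

\noindent We prove the lemma in Appendix~\ref{app:lemma}.

Set $w=\lambda pq/(p+\lambda q)$, so that $w\le p$. For real $u$ and $v$,
\begin{equation}
\label{eq:square}
pu^2+\lambda qv^2-w(u+v)^2=\frac{(pu-\lambda qv)^2}{p+\lambda q}\ge0 .
\end{equation}
This is the completion of the square behind the population identity of~\cite{YW26}. The error $\Delta=|f-f^*|=|h-b|$ satisfies $\Delta\le\tau(h)+\tau(b)+4\delta$ and $\Delta\le2B$. Therefore
\[
\Delta^2\le\max\{\Delta-4\delta,0\}^2+8\delta\Delta\le\big(\tau(h)+\tau(b)\big)^2+16B\delta .
\]
Integrating against $w$, and using~\eqref{eq:square} and $\int w\le1$, we get
\begin{equation}
\label{eq:population}
\lambda\Err(f)\le\|\tau(h)\|_P^2+\lambda\|\tau(b)\|_Q^2+16B\delta .
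\end{equation}

Evaluate~\eqref{eq:population} at $(\hat f,\hat b)$ and take expectations. Apply Lemma~\ref{lem:key} to $\F+\B-f^*$ on the source sample with $M=3B$; subtracting $f^*$ only translates the covering cubes. Apply it also to $\B$ on the target sample, with $M=B$ and zero noise. This gives
\[
\lambda\,\E\,\Err(\hat f)\le(1+s)\,\E\widehat R(\hat f,\hat b)
+\frac{8(9B^2+4\sigma^2)\log N_n}{sn}+\frac{8\lambda B^2\log N_m}{sm}+(8\sigma+16B)\delta .
\]
Since $(\hat f,\hat b)$ minimizes $\widehat R$, we have $\E\widehat R(\hat f,\hat b)\le\E\widehat R(f,b)=\bar R(f,b)$ for every fixed pair. Dividing by $\lambda$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:key}}
\label{app:lemma}

\paragraph{Step 1: ghost sample.}
Draw $2n$ independent points $z=(z_i^+,z_i^-)_{i=1}^n$ from $P$, and independent uniform signs $\eps_i$. Set $x_i=z_i^{\eps_i}$ and $x_i'=z_i^{-\eps_i}$. Given all these, draw the $\xi_i$ independently, each from the noise distribution at $x_i$. The pairs $(x_i,\xi_i)$ have the required law, and $(x_i')$ is a sample from $P$ independent of them. By Jensen's inequality, the left side of the lemma is at most
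\begin{equation}
\label{eq:ghost}
\frac1n\,\E\sup_{h\in\Hc}\sum_{i=1}^n\Big\{\tau(h(x_i'))^2-(1+s)\big(h(x_i)^2-2\xi_ih(x_i)\big)\Big\}.
\end{equation}

\paragraph{Step 2: rounding toward zero.}
Condition on $z$. Taking products of covers on $(z_i^+)$ and on $(z_i^-)$, we cover the vectors $(h(z_i^\pm))_{i,\pm}\in\mathbb R^{2n}$ by at most $N^2$ cubes of side $2\delta$. Discard the cubes that contain no such vector. Let $V$ consist of the point nearest the origin in each remaining cube. This point minimizes the absolute value of every coordinate over its cube. Hence $V\subset[-M,M]^{2n}$, and for each $h$ there is $v\in V$ with
\begin{equation}
\label{eq:round}
|v_i^\pm-h(z_i^\pm)|\le2\delta
\qquad\text{and}\qquad
\tau(h(z_i^\pm))\le|v_i^\pm|\le|h(z_i^\pm)|\qquad\text{for all }i .
\end{equation}
The supremum in~\eqref{eq:ghost} is therefore at most $\max_{v\in V}\sum_iW_i(v)+8\delta\sum_i|\xi_i|$, where
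\[
W_i(v)=(v_i^{-\eps_i})^2-(1+s)\big((v_i^{\eps_i})^2-2\xi_iv_i^{\eps_i}\big).
\]

\paragraph{Step 3: one exponential moment.}
Fix $v\in V$, and put $a_i=(v_i^+)^2+(v_i^-)^2$ and $d_i=(v_i^+)^2-(v_i^-)^2$. Then $d_i^2\le M^2a_i$, and
\begin{equation}
\label{eq:drift}
W_i(v)=-\tfrac s2\,a_i-\big(1+\tfrac s2\big)\eps_id_i+2(1+s)\xi_iv_i^{\eps_i}.
\end{equation}
Let $t=s/(4M^2+16\sigma^2)$. Average first over $\xi_i$, using sub-Gaussianity and $(v_i^{\eps_i})^2\le a_i$. Then average over $\eps_i$, using $\cosh u\le e^{u^2/2}$. Since $1+s\le2$, we obtain
\[
\log\E\big[e^{tW_i(v)}\mid z\big]\le-\tfrac s2\,ta_i+2t^2d_i^2+8t^2\sigma^2a_i
\le ta_i\big(2t(M^2+4\sigma^2)-\tfrac s2\big)=0 .
\]
Given $z$, the variables $W_1(v),\dots,W_n(v)$ are independent. Jensen's inequality now yields
\[
\E\Big[\max_{v\in V}\sum_{i=1}^nW_i(v)\Bigm|z\Big]
\le\frac1t\log\sum_{v\in V}\prod_{i=1}^n\E\big[e^{tW_i(v)}\mid z\big]\le\frac{2\log N}{t}.
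\]
Together with $\E|\xi_i|\le\sigma$, this bounds~\eqref{eq:ghost} by $2\log N/(tn)+8\sigma\delta$, as claimed.\qed

\section{Proof of Proposition~\ref{prop:unbounded}}
\label{app:unbounded}

\subsection{Upper bound}

We may assume $f^*\in L^2(P)$, since otherwise the right side of~\eqref{eq:oracle} is infinite. We may also assume $\delta\le2B$. Indeed, at scale $2B$ we can take $N_n=N_m=1$, and the resulting bound implies the bound at every larger scale.

We first show that the conclusion of Lemma~\ref{lem:key} holds for $\Hc=\F+\B-f^*$ with $M=8B$. All the vectors in Step~2 lie in the box $\{v:|v_i^\pm+f^*(z_i^\pm)|\le2B\text{ for all }i\}$. Intersect each cube with this box before choosing its point nearest the origin. The intersections are boxes with sides at most $2\delta$, so~\eqref{eq:round} still holds. With $r_i^\pm=\max\{|f^*(z_i^\pm)|-2B,0\}$, we have $r_i^\pm\le|v_i^\pm|\le r_i^\pm+4B$, and thus
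\[
0\le(v_i^\pm)^2-(r_i^\pm)^2\le8B|v_i^\pm| .
\]
It follows that $d_i'=d_i-(r_i^+)^2+(r_i^-)^2$ satisfies $(d_i')^2\le(8B)^2a_i$. Replacing $d_i$ by $d_i'$ in~\eqref{eq:drift} changes $\sum_iW_i(v)$ by a variable that is the same for every $v$ and has mean zero given $z$. The conditional expectation of the maximum is unchanged, and Step~3 applies with $M=8B$.

Next, set $s'=s/3$. From $\Delta\le\tau(h)+\tau(b)+4\delta$ we get
\[
\Delta^2\le(1+s')\big(\tau(h)+\tau(b)\big)^2+16(1+1/s')\delta^2 .
\]
Integrating against $w$ gives, in place of~\eqref{eq:population},
\[
\lambda\Err(f)\le(1+s')\big(\|\tau(h)\|_P^2+\lambda\|\tau(b)\|_Q^2\big)+\frac{64\delta^2}{s}.
\]
Apply the lemma twice with parameter $s'$, as in Appendix~\ref{app:argument}. Since $(1+s')^2\le1+s$ and $1+s'\le4/3$,
\[
\lambda\,\E\,\Err(\hat f)\le(1+s)\inf_{f,b}\bar R(f,b)
+\frac{2048(B^2+\sigma^2)}{s}\Big(\frac{\log N_n}{n}+\frac{\lambda\log N_m}{m}\Big)
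+11\sigma\delta+\frac{64\delta^2}{s}.
\]
For $\delta\le2B$, the last two terms sum to at most $128(B+\sigma)\delta/s$.

\subsection{Lower bound}

Take $P=Q$ uniform on $[0,1]$, $\sigma=0$, $\delta=B=1/2$, $f^*\equiv B/s$ and $\B=\{0\}$. Let $\F$ consist of $0$ and all functions equal to $B$ on a finite set and to $-B$ elsewhere. Then $N_n=N_m=1$ and $\inf\bar R=B^2/s^2$. Every empirical minimizer equals $B$ on the source sample, and hence equals $-B$ almost everywhere. Thus, for all $n$ and $m$,
\[
\lambda\Err(\hat f)-(1+s)\inf_{f,b}\bar R(f,b)
=\frac{B^2}{s^2}\Big(\frac{\lambda(1+s)^2}{1+\lambda}-(1+s)\Big)
\longrightarrow\frac{1+s}{s}\,B^2\qquad\text{as }\lambda\to\infty .
\]
Inequality~\eqref{eq:oracle} would bound the left side by $c'B^2$, which forces $c'\ge1+1/s$.\qed

\end{document}
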